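\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{note}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Stochastic Gradient Descent Can Generalize from Exponentially Fewer Samples than Gradient Descent in Kernel Regression Models}
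\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the test errors of Stochastic Gradient Descent (SGD) and Gradient Descent (GD) in kernel regression, when the Gram matrix is diagonally dominant and its diagonal entries vary.
In this setting SGD is known to gain a constant factor at equal training loss.
We prove that, when both algorithms are tuned freely, the gain in sample size can be exponential.
The cause is a directional bias of GD that tuning cannot remove.
For every step-size schedule, and indeed for every spectral filter, the mean estimator is confined to a low-dimensional Krylov space of the population kernel operator.
We determine this dimension, which gives the exact limit of the best test error in a spiked linear model.
At smaller sample sizes, every orthogonally equivariant method, however it adapts to the data, behaves as if the Gram matrix were diagonal.
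One pass of SGD has neither limitation.
For a rescaled Gaussian kernel in dimension $d$, SGD learns a quadratic target from $\tilde O(d^2)$ samples, whereas all these methods fail with $e^{\sqrt d/6}$ samples.
\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) is used mainly to save computation, but its output often also predicts better than that of full-batch Gradient Descent (GD).
Kernel regression is a natural place to look for the reason.
The loss is quadratic and both algorithms search the same linear space, so any gain must come from the paths that they take.

One explanation is \emph{directional bias}, found by Wu et al.\ \cite{wu2021} in linear regression and carried to kernel regression by Luo, Huo and Mei \cite{luo2022}.
Suppose that the Gram matrix is diagonally dominant, with distinct diagonal entries.
Then the error of suitably annealed SGD points along the top eigenvector, and the error of GD points along the bottom one.
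At a common level of training loss, SGD therefore has the smaller estimation error, by a factor of at most the condition number.
However, GD closes this gap by running longer.
The underlying question remains: \emph{does SGD have a smaller test error than GD when both are tuned as well as possible?}

The known answers fall into two groups.
The first concerns general convex losses, where specially built non-smooth examples separate SGD polynomially from GD and from other full-batch methods \cite{amir2021a,amir2021b}.
The second concerns least squares.
There, the expected risk of SGD with replacement is never below that of GD with the same step-size \cite{zou2022}.
One-pass SGD can do better: on an instance of \cite{wu2026} it has risk $O(\log n/n)$, against $\Omega(n^{-0.2})$ for GD.
That lower bound holds only for stable constant step-sizes, and it tends to zero.
Ranade and Sahai \cite{ranade2026} study one-pass SGD in a stylized model where predictors generalize while misfitting the training data. Our SGD estimator is of this kind.

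A fair comparison must allow GD to use unstable step-sizes too.
This matters, because negative ridge penalties and shifted iterations can cancel the bias of stable GD \cite{tsigler2023,zhao2026}.
Recent analyses treat monotone filters \cite{kim2026} and analytic filters \cite{cheng2026}.
We need a bound that is uniform over all filters, and one for methods that choose the filter from the data.

\textbf{Our contributions} are the following.
We assume, as in the data model of \cite{wu2021}, that the norm of a feature vector is independent of its direction.
First, we show that no spectral filter does better than $m$ ideal gradient steps on the population, where $m$ is an explicit function of the sample size, the off-diagonal entries and the spread of the diagonal.
A matching upper bound shows that this value of $m$ is sharp.
Second, we show that at smaller sample sizes every equivariant method, including line searches and conjugate gradients, loses the information in the off-diagonal entries.
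Third, we obtain separations for bilinear, polynomial and Gaussian kernels.
The last is exponential in $\sqrt d$.
To our knowledge, it is the first super-polynomial separation in sample size between SGD and optimally tuned GD for least squares.

Large diagonals are a recognized difficulty in kernel learning \cite{scholkopf2002}.
Florescu and Perkins \cite{florescu2016} showed that a fluctuating diagonal defeats the plain singular value decomposition in bipartite block models, and that deleting the diagonal helps.
We meet the same obstruction, but have to rule out every function of the matrix.
Our tools come from random Schr\"odinger operators.
We adapt the random walk expansion of Constantinescu, Fr\"ohlich and Spencer \cite{cfs1984}, and we differentiate eigenvalues in the diagonal entries as Wegner did \cite{wegner1981}.

\textbf{Organization}.
Section \ref{sec:2} sets out the model, the algorithms and the assumptions.
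Section \ref{sec:3} states the theorems.
Section \ref{sec:4} evaluates them on an example, and Section \ref{sec:5} discusses their scope.
All proofs are in the appendix.

\section{Problem Formulation}\label{sec:2}
We describe the regression model in Subsection \ref{sec:2.1}, the competing algorithms in Subsection \ref{sec:2.2}, and the assumptions with three examples in Subsection \ref{sec:2.3}.

\subsection{Kernel Regression}\label{sec:2.1}
Let $K(\cdot,\cdot)$ be a kernel with positive diagonal and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$.
Split the feature vector of an input $\bm x$ into its norm $\zeta=K(\bm x,\bm x)^{1/2}$ and its direction $u$. Then
\[
K(\bm x,\bm x')=\zeta\zeta'\,k(u,u'),\qquad k(u,u)=1 .
\]
Every $f\in\mathcal H$ has the form $f(\bm x)=\zeta\phi(u)$, and we identify $f$ with $\phi$.
Throughout, $\zeta$ and $u$ are independent, and the kernel is scaled so that $\lambda:=\zeta^2$ has mean one.
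We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the law of $u$.

We observe $n$ i.i.d.\ pairs $(\bm x_i,y_i)$ with
\[
y_i=f^*(\bm x_i)+\varepsilon_i,\qquad f^*(\bm x)=\zeta h(u),\qquad \|h\|\le1 ,
\]
where $\varepsilon_i\sim N(0,\sigma^2)$ is independent noise and $\sigma>0$.
The test error, or risk, of $f=\zeta\phi$ is
\[
\Risk(\phi):=\E_{\bm x}\big(f(\bm x)-f^*(\bm x)\big)^2=\|\phi-h\|^2 .
\]
All estimators below have the form $f=\sum_i\alpha_iK(\bm x_i,\cdot)$.
Equivalently, $\phi=\sum_i\zeta_i\alpha_ik_{u_i}$, where $k_u:=k(u,\cdot)$.

\subsection{SGD, GD and full-batch updates}\label{sec:2.2}
Let $K$ also denote the Gram matrix.
Starting from $\bm\alpha_0=\bm0$, gradient steps in $\mathcal H$ on the squared loss read
\begin{align}
\text{SGD:}\quad\bm\alpha_t&=\bm\alpha_{t-1}-\eta_t\,(K\bm\alpha_{t-1}-\bm y)_{i_t}\,\bm e_{i_t},\label{eq:sgd}\\
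\text{GD:}\quad\bm\alpha_t&=\bm\alpha_{t-1}-\tfrac{\eta_t}{n}\,(K\bm\alpha_{t-1}-\bm y).\label{eq:gd}
\end{align}
These are the updates of \cite{wu2021} in feature space.
The updates of \cite{luo2022} take gradients in $\bm\alpha$ and carry one more factor of $K$.
Our upper bound for SGD concerns \eqref{eq:sgd}.
Our lower bounds cover GD in either form, as a member of the following two classes.

A \emph{spectral filter} is a deterministic Borel function $g:[0,\infty)\to\R$.
It gives $\bm\alpha=g(K)\bm y$, and we denote the resulting estimator by $\phi_g$.
The filter may be chosen with full knowledge of $n$, $f^*$ and the data distribution.
This class contains GD with any step-sizes, momentum and number of steps, as well as ridge regression with a penalty of either sign.

A \emph{full-batch method} is a Borel map $\bm\alpha=\cM(K,\bm y)$ such that
\begin{equation}\label{eq:equi}
\cM(OKO^T,O\bm y)=O\,\cM(K,\bm y)\qquad\text{for every orthogonal matrix }O.
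\end{equation}
Such a rotation mixes the examples and leaves the total training loss unchanged.
The class contains all spectral filters.
It also contains GD with line search, Polyak or Barzilai--Borwein steps, conjugate gradients, stopping rules based on the training loss, and ridge regression tuned by generalized cross-validation or marginal likelihood.

\subsection{Assumptions and Notations}\label{sec:2.3}
For independent directions $u,u'$, put
\[
\kappa^2=\E\,k(u,u')^2,\qquad\bar\kappa^2=\sup_u\|k_u\|^2,\qquad\pi_\tau=\PP(|k(u,u')|>\tau).
\]

\begin{assumption}[Diagonal dominance]\label{ass:1}
For a number $\tau\in(0,1)$ and an integer $m\ge1$, we have $\pi_\tau\le\kappa^2\tau^{4m}$.
\end{assumption}

\begin{assumption}[Spread of the diagonal]\label{ass:2}
The variable $\log\lambda$ has a density $\rho$.
There are an interval $\cI$ and a number $\delta\in(0,1]$ with the following property.
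For every $s$ in $\cI_\delta:=\{s\in\R:\dist(s,\cI)<\delta\}$, we have $\rho(s)>0$, the density extends analytically to a neighborhood of the disc $|z-s|\le\delta$, and $|\rho(z)|\le6\rho(s)$ on this disc.
We set $\epsilon_\cI=\E[\lambda\one\{\log\lambda\notin\cI\}]$.
\end{assumption}

\begin{note}
The number $\tau$ measures the off-diagonal entries, and $\delta$ is a scale on which the diagonal entries are smoothly spread.
Our regime is $n\tau\ll\delta$. It corresponds to the requirement in \cite{luo2022} that $n\tau$ be small.
\end{note}

Appendix \ref{app:A} computes these quantities for the following examples.

\begin{example}[Bilinear kernel]\label{ex:1}
Fix distinct positive numbers $\nu_1,\dots,\nu_L$.
Let $\Sigma$ be the diagonal matrix of trace one whose first $L$ entries are $\nu_j/\sqrt d$ and whose other $d$ entries are equal.
Let $\bm x=\zeta\Sigma^{1/2}\bm z$, with $\bm z$ uniform on $\{\pm1\}^{L+d}$ and $\log\lambda\sim N(-1/2,1)$.
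Take $K(\bm x,\bm x')=\bm x^T\bm x'$ and $h=L^{-1/2}\sum_{j\le L}z_j$.
\end{example}

\begin{example}[Polynomial kernel]\label{ex:2}
Fix an even integer $p\ge2$.
Let $\bm x\sim N(0,I_d)$ and $K(\bm x,\bm x')\propto(\bm x^T\bm x')^p$, so that $u=\bm x/\|\bm x\|_2$.
Take $h=\big(1+\sqrt{d(d+2)}\,u^{(1)}u^{(2)}\big)/\sqrt2$, where $u^{(j)}$ is the $j$th coordinate of $u$.
\end{example}

\begin{example}[Rescaled Gaussian kernel]\label{ex:3}
Let $u$ be uniform on $\{\pm1\}^d$, and let $\zeta$ be uniform on a fixed interval bounded away from zero.
With $\vartheta=d^{-1/2}$, take
\[
k(u,u')=\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^{\|u-u'\|_2^2/4},\qquad h=\tfrac12\big(u^{(1)}+u^{(2)}u^{(3)}\big).
\]
\end{example}

\textbf{Notations}.
Let $T\phi=\E[\phi(u)k_u]$ be the population kernel operator, and define
\[
\cK_m=\operatorname{span}\{Th,\dots,T^mh\},\qquad\cE_m=\dist(h,\cK_m)^2 .
\]
Thus $\cE_m$ is the least risk of a linear combination of $m$ GD iterates computed from infinitely many samples.
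Put $Z=\diag(\zeta_i)$ and $\Lambda=Z^2$.
Then $K=Z(I+A)Z$, where $A_{ij}=k(u_i,u_j)\one\{i\neq j\}$.
Let $U=(u_1,\dots,u_n)$, $\bm h=(h(u_i))_i$ and $\Phi\bm a=\sum_ia_ik_{u_i}$, so that $\phi=\Phi Z\bm\alpha$.
Let $G$ be the event $\{\max_{i,j}|A_{ij}|\le\tau\}$. It depends only on $U$, and $\PP(G^c)\le n^2\pi_\tau$.
Euclidean and spectral norms are written $\|\cdot\|_2$.

\section{Main result}\label{sec:3}
Subsection \ref{sec:3.1} identifies the directions that each algorithm can reach, for a general kernel.
Subsection \ref{sec:3.2} turns this into separations in test error.

\subsection{Directional bias}\label{sec:3.1}
SGD does not read the diagonal of $K$ until it revisits an example.
Its step-size is therefore limited only by the off-diagonal entries.

\begin{theorem}[SGD follows the population dynamics]\label{thm:sgd}
Run \eqref{eq:sgd} with distinct indices $i_1,\dots,i_N$, chosen independently of the data, and deterministic step-sizes $\eta_t\ge0$.
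Suppose that $S:=\bar\kappa^2\sum_t\eta_t^2\le1/(2\E\lambda^2)$. Then
\[
\E\Risk(\phi_N)\le\Big\|\prod_{t=1}^N(I-\eta_tT)h\Big\|^2+2(\E\lambda^2+\sigma^2)S .
\]
In particular, if $h$ is spanned by eigenfunctions of $T$ with eigenvalues at least $\mu>0$ and $N\ge2$, then a suitable constant step-size gives
\begin{equation}\label{eq:sgdrate}
\E\Risk(\phi_N)\le\frac1{N^2}+2(\E\lambda^2+\sigma^2)\,\frac{\bar\kappa^2}{\mu^2}\,\frac{\log^2N}{N}.
\end{equation}
\end{theorem}

This follows from the usual bias--variance argument for online kernel regression, as in \cite{ying2008}, carried out in $L^2$ rather than in $\mathcal H$.
The main work lies in showing that GD cannot imitate it.

\begin{theorem}[Directional bias of every spectral filter]\label{thm:filter}
There is an absolute constant $C_0\ge1$ for which the following holds.
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and that $q:=C_0n\tau/\delta\le1/3$. Put
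\[
\theta=\frac4\sigma\Big(\sqrt n\,q^m+\frac1{\sqrt n}+n\sqrt{\epsilon_\cI}\Big).
\]
Then every spectral filter $g$ of finite expected risk satisfies
\[
\dist\big(\E[\one_G\phi_g],\cK_m\big)\le\theta\,\big(\E\Risk(\phi_g)\big)^{1/2}
\qquad\text{and}\qquad
\E\Risk(\phi_g)\ge\frac{(1-\tau)^2}{1+\theta^2}\,\cE_m .
\]
\end{theorem}

\begin{theorem}[The dimension is sharp]\label{thm:sharp}
Suppose that Assumption \ref{ass:1} holds and $n\ge m$.
Let $\bar\delta\ge\max\{n\tau,\|\lambda-1\|_{L^{2m}}\}$.
For every $\bm a\in\R^m$ there is a polynomial $g$ of degree less than $m$ such that
\[
\E\Big\|\phi_g-\sum_{r=1}^ma_r(T/\tau)^rh\Big\|^2\le\frac{C\|\bm a\|_\infty^2}{n\,(n\tau/\bar\delta)^{2(m-1)}} .
\]
The constant $C$ depends only on $m$, $\sigma$, and upper bounds for $\|h\|_{L^4}$ and $\|\lambda\|_{L^{2m}}$.
\end{theorem}

\begin{note}
When $\delta$ and $\bar\delta$ are comparable, the two theorems say that the direction $T^{m+1}h$ becomes available as $\sqrt n\,(n\tau/\delta)^m$ passes one.
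If $n\tau/\delta\le n^{-c}$, then arbitrarily many GD steps are worth only a bounded number of population steps.
The spread of the diagonal is essential.
For a constant diagonal we may take $\bar\delta=n\tau$ in Theorem \ref{thm:sharp}, and the obstruction disappears.
\end{note}

\begin{note}\label{note:replace}
Given the data, the mean of SGD with replacement is a GD iterate \cite{zou2022}.
By convexity, the risk bound of Theorem \ref{thm:filter} thus applies to the \emph{expected} risk of that algorithm.
Yet its first $N$ indices are distinct with probability at least $1-N^2/n$, and Theorem \ref{thm:sgd} holds conditionally on this event.
Its advantage over GD can be seen in typical runs, although it cannot be seen in expectation.
\end{note}

An adaptive method might hope to recover the off-diagonal entries from the exact eigenvalues of $K$.
The next theorem rules this out. It requires no continuity of the method.

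\begin{theorem}[Directional bias of every full-batch method]\label{thm:batch}
Suppose that $\log\lambda$ has a density of total variation at most $B$, and let $\tau\in(0,1)$.
On an extension of the probability space there are a random matrix $W$ and a second sample $(\zeta_i',u_i,y_i')_{i\le n}$, with the same law and the same directions as the first, such that the following holds.
With probability at least
\[
1-n^2\pi_\tau-C(1+B+\sigma^{-1})\,n^{5/2}\sqrt\tau,
\]
we have $\|W-I\|_2\le Cn^{3/2}\sqrt\tau$ and, simultaneously for all full-batch methods $\cM$,
\[
Z\,\cM(K,\bm y)=W\,Z'\cM(\Lambda',\bm y').
\]
Here $Z'=\diag(\zeta_i')$, $\Lambda'=Z'^2$, and $C$ is an absolute constant.
\end{theorem}

\begin{note}
The vector $Z'\cM(\Lambda',\bm y')$ is computed from a diagonal Gram matrix.
Up to the factor $W$, the method is a kernel smoother whose weights depend on the directions $u_i$ only through the labels.
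\end{note}

\subsection{Effect of directional bias}\label{sec:3.2}
We now compare the tuned algorithms on the three examples.
In each of them $f^*\in\mathcal H$.
Here SGD makes one pass with a constant step-size, $\sigma$ is fixed, and $d\to\infty$.

\begin{theorem}[Generalization performance]\label{thm:gen}\leavevmode
\begin{itemize}
\item[(a)] In Example \ref{ex:1}, SGD has expected risk $O(\log^2n/n)$, uniformly in $d$.
If $n=\lfloor d^a\rfloor$ with $\frac{m-1}{2m-1}<a<\frac m{2m+1}$, then
\[
\inf_g\E\Risk(\phi_g)\longrightarrow\cE_m=\min_{\deg P\le m,\ P(0)=1}\ \frac1L\sum_{j=1}^LP(\nu_j)^2 .
\]
This limit is positive whenever $m<L$.
\item[(b)] In Example \ref{ex:2}, SGD has expected risk $O(d^2\log^2n/n)$.
If $n=\lfloor d^a\rfloor$ with $0<a<(p-1)/3$, then $\inf_g\E\Risk(\phi_g)\ge\frac12-o(1)$.
\item[(c)] In Example \ref{ex:3}, SGD has expected risk $O(d^2\log^2n/n)$.
Let $d$ be large, let $n\le e^{\sqrt d/6}$, and fix any family of at most $e^{d/400}$ full-batch methods.
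With probability at least $1-e^{-\sqrt d/14}$, every method in the family has risk at least $\frac14-10/\sqrt d$.
\end{itemize}
\end{theorem}

\begin{note}
Since (c) holds for an exponentially large family at once, it covers the selection of step-sizes and stopping times from such a family by validation, or even by the true risk.
The separation persists for SGD with replacement: by Remark \ref{note:replace}, its risk tends to zero in probability when $N=d^3$ and $n\ge d^7$.
\end{note}

\begin{note}
The order $d^2$ in (c) is optimal among all estimators built from this kernel.
Let $\Pi$ be the projection onto the span of the $k_{u_i}$.
The $\binom d2$ orthonormal functions $u^{(j)}u^{(l)}$ play symmetric roles and $\tr\Pi\le n$.
Hence $\E\|\Pi(u^{(2)}u^{(3)})\|^2\le n/\binom d2$.
\end{note}

\section{Numeric Study}\label{sec:4}
We evaluate Theorem \ref{thm:gen}(a) for $(\nu_1,\nu_2,\nu_3)=(1,10,100)$.
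The table lists limits of the expected risk at $n=\lfloor d^a\rfloor$. They are computed from the formulas and are not simulation results.
The last column uses Theorem \ref{thm:sharp} with $m=3$.

\begin{center}
\begin{tabular}{l|ccc}
 & $0<a<1/3$ & $1/3<a<2/5$ & $2/5<a<1/2$\\\hline
Best spectral filter & $0.593$ & $0.261$ & $0$\\
One-pass SGD & $0$ & $0$ & $0$
\end{tabular}
\end{center}

The best risk of GD is a staircase in the exponent $a$.
With more spikes, further drops occur at $3/7,4/9,\dots$, approaching $1/2$.
The sample size needed by SGD does not depend on $d$.

\section{Discussion and Further Work}\label{sec:5}
\textbf{Implication to the SGD scheme}:
The gain requires step-sizes far above $2/K_{ii}$ and no reuse of examples.
It cannot occur at a small training loss.
Indeed, on $G$ with $n\tau\le1/2$, the identity $Z\bm\alpha=(I+A)^{-1}Z^{-1}K\bm\alpha$ gives
\[
\|\phi\|\le2\bar\kappa\sqrt n\,\|K\bm\alpha\|_2/\min_i\zeta_i .
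\]
So when $n\bar\kappa\ll\min_i\zeta_i$, every estimator with bounded training loss predicts nearly zero.
A comparison near the interpolant, as in \cite{luo2022}, therefore cannot reveal the separation.

\textbf{Implication to kernel design}:
A method that reads individual diagonal entries, in order to normalize or delete them, violates \eqref{eq:equi} and escapes our lower bounds.
Our results show that such preprocessing cannot be replaced by better tuning of a full-batch method.
One pass of SGD obtains its effect automatically.

\textbf{Further work}:
The lower bounds use label noise and the independence of norm and direction, and it would be useful to relax both.
We have not optimized the range $n\ll\tau^{-1/5}$ in Theorem \ref{thm:batch}, and we do not know the exact thresholds for adaptive methods.
The regime $n\tau\gtrsim\delta$ is also open.

\appendix

\section{Diagonal Dominance of the Three Kernels}\label{app:A}
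This section computes the parameters of the examples for large $d$.
In each case $\|k_u\|$ does not depend on $u$, so $\bar\kappa=\kappa$.
Also $\E\lambda^2$ is bounded, and Cauchy--Schwarz gives $\epsilon_\cI^2\le\E\lambda^2\cdot\PP(\log\lambda\notin\cI)$.

\textbf{Bilinear kernel}.
Here $k=\sum_j\Sigma_{jj}z_jz_j'$. Thus $Tz_j=\Sigma_{jj}z_j$ and $\kappa^2=\tr\Sigma^2\asymp1/d$.
For $\tau=\log d/\sqrt d$, Hoeffding's inequality gives $\pi_\tau\le2e^{-c\log^2d}$.
So Assumption \ref{ass:1} holds for every fixed $m$.
Take $\cI=[-\log d,\log d]$.
For complex $z$ within distance $2$ of $\cI$ we have $|(\log\rho)'(z)|=|z+1/2|\le2\log d$.
Hence Assumption \ref{ass:2} holds with $\delta=1/(2\log d)$ and $\epsilon_\cI\le e^{-c\log^2d}$.

\textbf{Polynomial kernel}.
Put $t=u^Tu'$, so that $k=t^p$.
For even $j$ we have $\E t^{j+2}=\frac{j+1}{j+d}\E t^j$, and therefore $\kappa^2\asymp d^{-p}$.
By the Funk--Hecke formula, $1$ and $u^{(1)}u^{(2)}$ are eigenfunctions of $T$, with eigenvalues
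\[
\mu_0=\E t^p\asymp d^{-p/2},\qquad\mu_2=\E\Big[t^p\,\frac{dt^2-1}{d-1}\Big]=\frac{p}{p+d}\,\mu_0 .
\]
Since $\mu_2/\mu_0\to0$ and $h$ has squared norm $1/2$ in each direction, $\cE_1\to1/2$.
The bound $\PP(|t|>r)\le2e^{-dr^2/2}$ gives Assumption \ref{ass:1} with $\tau=(\log d/\sqrt d)^p$.

Up to an additive constant, $\log\lambda=pw$, where $w=\log(\|\bm x\|_2^2/d)$ has density proportional to $\exp(\frac d2(w-e^w))$.
The logarithmic derivative of this density has modulus at most $d|w|$ for complex $|w|\le1$.
Let $\cI$ correspond to $|w|\le\log d/\sqrt d$.
Then Assumption \ref{ass:2} holds with $\delta=1/(2\sqrt d\log d)$, and the chi-square tail bound gives $\epsilon_\cI\le e^{-c\log^2d}$.

\textbf{Rescaled Gaussian kernel}.
We have $k=\mu_0\prod_j(1+\vartheta u^{(j)}u'^{(j)})$, where $\mu_0=(1+\vartheta)^{-d}\le e^{1/2-\sqrt d}$.
A product of $\ell$ distinct coordinates is an eigenfunction of $T$ with eigenvalue $\mu_\ell=\mu_0\vartheta^\ell$.
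Also $\kappa^2=\mu_0^2(1+\vartheta^2)^d\le e\mu_0^2$.
Since $0\le k\le\mu_0\exp(\vartheta u^Tu')$, Hoeffding's inequality gives
\begin{equation}\label{eq:rbf}
\pi_\tau\le e^{-d^{2/3}/2}\qquad\text{for}\qquad\tau=\mu_0e^{d^{1/3}} .
\end{equation}
The density of $\log\lambda$ has finite total variation and does not depend on $d$.

\section{Spectrum of Gram matrix}\label{app:B}
In this section $A$ is a fixed symmetric matrix with zero diagonal, $|A_{ij}|\le\tau$ and $n\tau\le1/3$.
Only the $\lambda_i$ are random.
Write $K=V\Gamma V^T$, with $\Gamma=\diag(\gamma_j)$ and orthonormal columns $\bm v_j$.
We label the eigenvalues so that $\gamma_j$ has the same rank among them as $\lambda_j$ has among $\lambda_1,\dots,\lambda_n$.
We choose signs so that $v_j(j)\ge0$.

\begin{lemma}[Eigenvalues of $K$]\label{lem:eig}
For every $j$, $|\log\gamma_j-\log\lambda_j|\le2n\tau$ and $\|Z\bm v_j\|_2^2\le2\lambda_j$.
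\end{lemma}
\begin{proof}
Since $\|A\|_2\le n\tau$, we have $(1-n\tau)\Lambda\preceq K\preceq(1+n\tau)\Lambda$.
The min--max principle gives $|\gamma_j/\lambda_j-1|\le n\tau$, and the first claim follows.
For the second, $(1-n\tau)\|Z\bm v_j\|_2^2\le\gamma_j\le(1+n\tau)\lambda_j$.
\end{proof}

A \emph{walk} of length $\ell\ge0$ is a sequence $w=(w_0,\dots,w_\ell)$ in $\{1,\dots,n\}$ whose consecutive terms differ.
Its weight is $A_w=\prod_{j=1}^\ell A_{w_{j-1}w_j}$.
The next lemma expands the average of an arbitrary function of $K$ over walks, without differentiating that function.

\begin{lemma}[Averaged spectral measure]\label{lem:walk}
Suppose that Assumption \ref{ass:2} holds.
There are an absolute constant $C_0\ge1$ and real functions $\chi_w$ on $\cI_\delta$ with the following properties.
\begin{itemize}
\item The function $\chi_w$ does not depend on $A$. It depends on $w$ only through the multiset of the numbers of visits to its vertices.
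\item If $w$ has length $0$, then $\chi_w=1$. If $w$ has length $\ell$, then $|\chi_w|\le(C_0/\delta)^\ell$.
\item If $q=C_0n\tau/\delta\le1/3$, then $D(s):=\sum_w\chi_w(s)A_w\bm e_{w_0}\bm e_{w_\ell}^T$ is symmetric, $\|D(s)-I\|_2\le1/2$, and
\[
\E[Zg(K)Z]=\E[\lambda g(\lambda)D(\log\lambda)]
\]
for every Borel $g$ that vanishes outside $\exp(\cI_\delta)$ and satisfies $\E[\lambda|g(\lambda)|]<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Expansion}.
The matrix-valued measure $F\mapsto\E[Z\one_F(K)Z]$ is finite, since $\E\lambda=1$.
Its Stieltjes transform is
\[
M(z)=\E[Z(K-z)^{-1}Z]=\E[(X^{-1}+A)^{-1}],\qquad X=\diag\Big(\frac{\lambda_i}{\lambda_i-z}\Big).
\]
If $\re z<0$, then $|X_{ii}|\le1$ and the Neumann series $\sum_\ell(-1)^\ell X(AX)^\ell$ converges absolutely.
Write $z=e^\omega$, and let $r_i$ be the number of visits of $w$ to $i$. By independence,
\begin{equation}\label{eq:series}
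M(e^\omega)=\sum_w(-1)^\ell A_w\bm e_{w_0}\bm e_{w_\ell}^T\prod_{i\in w}J_{r_i}(\omega),\qquad
J_r(\omega)=\int\frac{\rho(t)\,dt}{(1-e^{\omega-t})^r},
\end{equation}
for $\pi/2<\im\omega<\pi$. The product is over the distinct vertices of $w$.

\textbf{Continuation to the real axis}.
Fix $s\in\cI_\delta$, and let $\omega$ range over the rectangle $|\re\omega-s|<\delta/2$, $0<\im\omega<\pi$.
In the integral $J_r$, replace the segment $[s-\delta,s+\delta]$ by the lower semicircle with the same endpoints.
No pole is crossed.

Cauchy's estimate gives $|\rho'|\le12\rho(s)/\delta$ within distance $\delta/2$ of $s$.
So $\rho\ge\rho(s)/2$ within distance $\delta/24$ of $s$, which forces $\delta\rho(s)\le24$.
The integral of $|\rho|$ along the new contour is thus at most $1+6\pi\delta\rho(s)\le1+144\pi$.
On this contour $|\omega-t|\ge\delta/2$ and $0\le\im(\omega-t)\le\pi+1$, so $|1-e^{\omega-t}|\ge c\delta$ for an absolute $c>0$.
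Hence, for an absolute constant $C\ge1$,
\[
|J_r(\omega)|\le(C/\delta)^r ,
\]
and $J_r$ extends continuously to the bottom side of the rectangle.
If $Cn\tau/\delta\le1/3$, the series \eqref{eq:series} converges uniformly on the rectangle and its bottom side.
By the identity theorem it equals $M(e^\omega)$ throughout the rectangle.

\textbf{Imaginary part}.
At $\omega=s$, complex conjugation exchanges the lower and upper semicircles. Therefore
\[
\im J_r(s)=\frac1{2\mathrm i}\oint_{|t-s|=\delta}\frac{\rho(t)\,dt}{(1-e^{s-t})^r}.
\]
This gives $\im J_1(s)=\pi\rho(s)$ and, after enlarging $C$, also $|\im J_r(s)|\le\delta\rho(s)(C/\delta)^r$.
Define
\[
\chi_w(s)=\frac{(-1)^\ell}{\pi\rho(s)}\,\im\prod_{i\in w}J_{r_i}(s).
\]
We have $\sum_ir_i=\ell+1$ and $|\im(ab)|\le|\im a||b|+|a||\im b|$.
So for $\ell\ge1$,
\[
|\chi_w(s)|\le(\ell+1)\,\delta\,(C/\delta)^{\ell+1}\le(C_0/\delta)^\ell,\qquad C_0:=2C^2 .
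\]
By Stieltjes inversion, the measure is absolutely continuous on $\exp(\cI_\delta)$, with density $\rho(s)D(s)$ at the point $e^s$.
This is the claimed identity.
Reversing walks shows that $D$ is symmetric.
Finally, every absolute row sum of $D-I$ is at most $\sum_{\ell\ge1}q^\ell\le1/2$.
\end{proof}

\begin{lemma}[Law of the eigenvalues, and the eigenvectors]\label{lem:law}
Suppose that $\log\lambda$ has a density $\rho$ of total variation at most $B$, and that $n\sqrt\tau$ is below a small absolute constant.
\begin{itemize}
\item[(i)] The total variation distance between the laws of $\Gamma$ and $\Lambda$ is at most $8Bn^3\tau$.
\item[(ii)] With probability at least $1-Bn^2\sqrt\tau$, the matrix $W=ZV\Gamma^{-1/2}$ satisfies $\|W-I\|_2\le Cn^{3/2}\sqrt\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bm s=(\log\lambda_i)_i$ and $\beta=2n\tau$. Since $\sup\rho\le B$,
\begin{equation}\label{eq:gap}
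\PP\Big(\min_{i\ne j}|s_i-s_j|\le r\Big)\le Bn^2r\qquad(r>0).
\end{equation}

(i) Let $F(\bm s)=(\log\gamma_i)_i$.
This map is continuous on the set where the $s_i$ are distinct, and $\|F(\bm s)-\bm s\|_\infty\le\beta$ by Lemma \ref{lem:eig}.
Let $\Omega=\{\bm t:\min_{i\ne j}|t_i-t_j|>2\beta\}$.
For $\bm t\in\Omega$, the map $\bm s\mapsto\bm t+\bm s-F(\bm s)$ sends the cube $\|\bm s-\bm t\|_\infty\le\beta$ continuously into itself.
By Brouwer's fixed point theorem, $\bm t$ lies in the range of $F$.

On the open set $F^{-1}(\Omega)$ the eigenvalues are simple, so $F$ is smooth.
From $\partial K/\partial s_i=\frac12(\bm e_i\bm e_i^TK+K\bm e_i\bm e_i^T)$ we obtain
\[
\partial F_j/\partial s_i=v_j(i)^2 .
\]
The Jacobian matrix is thus doubly stochastic, and $|\det F'|\le1$.
Let $\underline\rho(t)=\inf_{|s-t|\le\beta}\rho(s)$.
For a Borel set $H\subset\Omega$, the area formula gives
\[
\PP(F(\bm s)\in H)\ge\int_{F^{-1}(H)}\prod_i\underline\rho(F_i(\bm s))\,|\det F'(\bm s)|\,d\bm s\ge\int_H\prod_i\underline\rho(t_i)\,d\bm t .
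\]
So the laws of $F(\bm s)$ and $\bm s$ both dominate the measure $\one_\Omega\prod_i\underline\rho(t_i)\,d\bm t$.
We have $\int(\rho-\underline\rho)\le2\beta B$.
Together with \eqref{eq:gap}, this shows that the common part has mass at least $1-2n\beta B-2n^2\beta B\ge1-8Bn^3\tau$.

(ii) By \eqref{eq:gap} we may assume that $|s_i-s_j|>\sqrt\tau$ for all $i\neq j$.
The $j$th column $\bm w_j$ of $W$ satisfies
\[
\bm w_j^T(I+A)\bm w_j=1,\qquad(A\bm w_j)_i=(\gamma_j/\lambda_i-1)\,w_j(i).
\]
The first identity gives $\|\bm w_j\|_2^2=1+O(n\tau)$.
For $i\ne j$ we have $|\log\gamma_j-s_i|\ge\sqrt\tau-\beta\ge\sqrt\tau/2$, so $|\gamma_j/\lambda_i-1|\ge\sqrt\tau/4$.
By the second identity, the entries of $\bm w_j$ other than the $j$th have Euclidean norm at most $4n\sqrt\tau\|\bm w_j\|_2$.
As $w_j(j)\ge0$, we get $\|\bm w_j-\bm e_j\|_2\le Cn\sqrt\tau$.
Summing the squares over $j$ proves the claim.
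\end{proof}

\section{Directional bias of SGD}\label{app:C}
This section proves Theorem \ref{thm:sgd}.
Let $b_t=\phi_t-h$, and let $(\zeta,u,\varepsilon)$ describe the example used at step $t$.
It is independent of the past, and \eqref{eq:sgd} becomes
\[
b_t=b_{t-1}-\eta_t\big(\lambda b_{t-1}(u)-\zeta\varepsilon\big)k_u=(I-\eta_tT)b_{t-1}+\eta_t\xi_t .
\]
Here the $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le\bar\kappa^2(\E\lambda^2\,\E\|b_{t-1}\|^2+\sigma^2)$.
Since $\eta_t\|T\|\le\eta_t\bar\kappa\le1$, each $I-\eta_tT$ is a positive contraction.
By orthogonality of the martingale differences,
\[
\E\|b_t\|^2\le\Big\|\prod_{j\le t}(I-\eta_jT)h\Big\|^2+S\Big(\E\lambda^2\max_{j<t}\E\|b_j\|^2+\sigma^2\Big).
\]
As $S\,\E\lambda^2\le1/2$, induction gives $\E\|b_t\|^2\le2+2S\sigma^2$ for all $t$.
Substituting this back proves the first bound.

For \eqref{eq:sgdrate}, take $\eta_t=\log N/(N\mu)$.
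Then the first term is at most $N^{-2}$ and $S=\bar\kappa^2\log^2N/(N\mu^2)$.
If this $S$ exceeds $1/(2\E\lambda^2)$, the right side of \eqref{eq:sgdrate} exceeds one and $\eta_t=0$ suffices.
\qed

\section{Directional bias of GD and other full-batch methods}\label{app:D}
This section proves Theorems \ref{thm:filter}, \ref{thm:sharp} and \ref{thm:batch}.
We write $(n)_r=n(n-1)\cdots(n-r+1)$.

\subsection{Proof of Theorem \ref{thm:filter}}
Split the estimator into its signal and noise parts,
\[
\phi_g=\bar\phi+\Phi Zg(K)\bm\varepsilon,\qquad\bar\phi:=\Phi Zg(K)Z\bm h .
\]
Let $v^2=\sigma^2\E[\one_G\|\Phi Zg(K)\|_{HS}^2]$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Then
\begin{equation}\label{eq:biasvar}
\E\Risk(\phi_g)\ge\E[\one_G\|\bar\phi-h\|^2]+v^2 .
\end{equation}
We will prove that every unit vector $\psi\perp\cK_m$ satisfies
\begin{equation}\label{eq:key}
\big|\E[\one_G\langle\psi,\bar\phi\rangle]\big|\le\theta v .
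\end{equation}
Write $g=g_1+g_2$, where $g_1=g\one_{\exp(\cI_\delta)}$, and put $\|g\|_*^2=\E[\lambda g_1(\lambda)^2]$.

\textbf{Step 1: the noise controls the filter}.
Let $Q=\Phi^*\Phi$. Then $\E\tr Q=n\kappa^2$, and $\tr Q\le n$ because $|k|\le1$.
Assumption \ref{ass:1} and $n\tau\le1/3$ give
\begin{equation}\label{eq:Gc}
\PP(G^c)\le n^2\kappa^2\tau^{4m}\le\kappa^2\tau^2/9 .
\end{equation}
Hence $\E[\one_G\tr Q]\ge n\kappa^2/2$.
Condition on $U$ and apply Lemma \ref{lem:walk} to truncations of $g_1^2$.
Since $D\succeq I/2$, monotone convergence gives
\[
v^2\ge\sigma^2\E[\one_G\tr(QZg_1(K)^2Z)]\ge\tfrac14\sigma^2n\kappa^2\|g\|_*^2 .
\]
That is,
\begin{equation}\label{eq:gnorm}
\kappa\|g\|_*\le2v/(\sigma\sqrt n).
\end{equation}
In particular, $\E[\lambda|g_1(\lambda)|]\le\|g\|_*<\infty$.

\textbf{Step 2: the contribution of $g_2$}.
Let $\Pi$ project onto those $\bm v_j$ with $\log\gamma_j\notin\cI_\delta$.
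On $G$, Lemma \ref{lem:eig} and $2n\tau<\delta$ show that these indices have $\log\lambda_j\notin\cI$, and that
\[
\|\Pi Z\bm h\|_2^2\le2\|\bm h\|_2^2\sum_j\lambda_j\one\{\log\lambda_j\notin\cI\}.
\]
The right side has expectation at most $2n^2\epsilon_\cI$.
Since $g_2(K)=g(K)\Pi$, Cauchy--Schwarz gives
\begin{equation}\label{eq:g2}
\E[\one_G\|\Phi Zg_2(K)Z\bm h\|]\le\frac v\sigma\,n\sqrt{2\epsilon_\cI}.
\end{equation}

\textbf{Step 3: the contribution of $g_1$}.
Let $S_\ell=\sum_wA_w\bm e_{w_0}\bm e_{w_\ell}^T$, summed over the walks of length $\ell$ with distinct vertices.
All these walks share one function $\chi_w$. On $G$, Lemma \ref{lem:walk} therefore gives
\[
\E[Zg_1(K)Z\mid U]=\sum_{\ell<m}c_\ell S_\ell+R,\qquad|c_\ell|\le(C_0/\delta)^\ell\|g\|_* ,
\]
where the numbers $c_\ell$ do not depend on $U$.
The symmetric matrix $R$ collects the walks of length at least $m$ and the shorter walks with a repeated vertex.
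A walk with a repeated vertex has length $\ell\ge2$, and at most $\binom{\ell+1}2n^{\ell-1}$ such walks start from a given vertex.
Bounding the row sums and using $q\le1/3$, we find
\[
\|R\|_2\le\|g\|_*\Big(\sum_{\ell\ge m}q^\ell+\frac1n\sum_{\ell\ge2}\binom{\ell+1}2q^\ell\Big)\le\|g\|_*\Big(2q^m+\frac1n\Big).
\]
Since $\E[(\tr Q)^{1/2}\|\bm h\|_2]\le n\kappa$, it follows that
\begin{equation}\label{eq:R}
\E[\one_G\|\Phi R\bm h\|]\le(2nq^m+1)\,\kappa\|g\|_* .
\end{equation}

Distinct vertices carry independent directions, so $\E[\Phi S_\ell\bm h]=(n)_{\ell+1}T^{\ell+1}h$.
For $\ell<m$ this is orthogonal to $\psi$.
Also $|\langle\psi,\Phi S_\ell\bm h\rangle|\le n^\ell\sum_i|h(u_i)|$. Hence, by \eqref{eq:Gc},
\[
\big|\E[\one_G\langle\psi,\Phi S_\ell\bm h\rangle]\big|=\big|\E[\one_{G^c}\langle\psi,\Phi S_\ell\bm h\rangle]\big|\le n^{\ell+1}\PP(G^c)^{1/2}\le n^{\ell+2}\kappa\tau^{2m}.
\]
Using $C_0n/\delta=q/\tau$, we conclude that
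\begin{equation}\label{eq:saw}
\sum_{\ell<m}\big|c_\ell\,\E[\one_G\langle\psi,\Phi S_\ell\bm h\rangle]\big|\le\kappa\|g\|_*\,n^2\tau^{m+1}\sum_{\ell\ge0}q^\ell\le\kappa\|g\|_* .
\end{equation}

\textbf{Step 4: conclusion}.
Adding \eqref{eq:g2}, \eqref{eq:R} and \eqref{eq:saw}, and then using \eqref{eq:gnorm}, proves \eqref{eq:key}.
Since $\E[\one_G\phi_g]=\E[\one_G\bar\phi]$ and $v^2\le\E\Risk(\phi_g)$, the first assertion follows.

For the second, we may assume $\cE_m>0$. Choose $\psi$ with $\langle\psi,h\rangle=\cE_m^{1/2}$, and put $x=\E[\one_G\langle\psi,h-\bar\phi\rangle]$.
By \eqref{eq:key} and \eqref{eq:Gc}, $x+\theta v\ge(1-\tau)\cE_m^{1/2}$.
By \eqref{eq:biasvar} and Cauchy--Schwarz,
\[
\E\Risk(\phi_g)\ge x^2+v^2\ge\frac{(x+\theta v)^2}{1+\theta^2}\ge\frac{(1-\tau)^2}{1+\theta^2}\,\cE_m .\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:sharp}}
For $0\le j<m$, the filter $(t-1)^j$ gives the estimator
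\[
\phi^{[j]}=\sum_{i_0,\dots,i_j}\zeta_{i_0}k_{u_{i_0}}\Big(\prod_{l=1}^j(K-I)_{i_{l-1}i_l}\Big)y_{i_j}.
\]
Group the terms by the pattern of equalities among the indices. The number of patterns depends only on $j$.
Fix a pattern with $r$ distinct indices and $e$ steps at which the index changes. Then $e\ge r-1$.
Each of the other $j-e$ steps contributes a factor $\lambda_i-1$.

Assumption \ref{ass:1} gives $\|k\|_{L^{4m}}\le2\tau$.
Apply H\"older's inequality separately to the factors that depend on the directions and to those that depend on the norms and the noise.
This shows that each term has root mean square norm at most $C\tau^{e+1}\bar\delta^{\,j-e}$.
Terms with disjoint indices are independent, and at most $r^2n^{2r-1}$ pairs of terms share an index.
Since $n\tau\le\bar\delta$, the variance of the sum over the pattern is at most
\[
Cn^{2r-1}\tau^{2e+2}\bar\delta^{\,2(j-e)}\le Cn\tau^2\bar\delta^{\,2j}.
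\]

If $e\ge r$, the mean of this sum has norm at most $Cn^r\tau^{e+1}\bar\delta^{\,j-e}\le C\tau\bar\delta^{\,j}$.
If $e=r-1$, every change leads to a new index.
The mean is then $(n)_rT^rh$ times a moment of the $\lambda_i$ whose modulus is at most $C\bar\delta^{\,j+1-r}$.
For $r=j+1$ this moment is $(\E\lambda)^{j+1}=1$. Altogether,
\[
\bar\delta^{-j}\phi^{[j]}=\sum_{r=1}^{j+1}b_{jr}\,\bar\delta^{\,1-r}(n)_rT^rh+\xi_j,\qquad|b_{jr}|\le C,\quad b_{j,j+1}=1,\quad\E\|\xi_j\|^2\le Cn\tau^2 .
\]
Inverting this triangular system gives polynomials $g_r$ of degree $r-1$ with
\[
\E\big\|\phi_{g_r}-\bar\delta^{\,1-r}(n)_rT^rh\big\|^2\le Cn\tau^2\qquad(1\le r\le m).
\]
The filter $g=\sum_ra_r\bar\delta^{\,r-1}g_r/((n)_r\tau^r)$ satisfies the stated bound.
\qed

\subsection{Proof of Theorem \ref{thm:batch}}
We may assume that $n^{5/2}\sqrt\tau$ is below a small absolute constant, since otherwise the statement is empty.
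Condition on a value of $U$ in $G$, and take $V$, $\Gamma$ and $W$ from Appendix \ref{app:B}.
Given also $\Lambda$,
\[
V^T\bm y\sim N(\Gamma^{1/2}W^T\bm h,\sigma^2I).
\]
This law is within total variation distance $\|\Gamma\|_2^{1/2}\|W-I\|_2\|\bm h\|_2/\sigma$ of $N(\Gamma^{1/2}\bm h,\sigma^2I)$.
The latter depends on $\Gamma$ exactly as the conditional law of $\bm y$ depends on $\Lambda$.
Moreover, $\E[\|\Gamma\|_2\mid U]\le\E\tr K=n$.
By Lemma \ref{lem:law}, the conditional laws of $(\Gamma,V^T\bm y)$ and $(\Lambda,\bm y)$ given $U$ are therefore at total variation distance at most
\[
8Bn^3\tau+Bn^2\sqrt\tau+C\sigma^{-1}n^2\sqrt\tau\,\|\bm h\|_2 .
\]
Given $U$, use a maximal coupling to construct $(\Lambda',\bm y')$, with the conditional law of $(\Lambda,\bm y)$, that differs from $(\Gamma,V^T\bm y)$ with at most this probability.
Outside $G$, use any coupling.
Averaging over $U$, with $\E\|\bm h\|_2\le\sqrt n$, and intersecting with the event of Lemma \ref{lem:law}(ii) gives the stated probability.
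On the resulting event, \eqref{eq:equi} yields
\[
Z\cM(K,\bm y)=ZV\cM(\Gamma,V^T\bm y)=W\Gamma^{1/2}\cM(\Gamma,V^T\bm y)=WZ'\cM(\Lambda',\bm y').\qquad\qed
\]

\section{Effect of directional bias}\label{app:E}
This section proves Theorem \ref{thm:gen}, using the parameters from Appendix \ref{app:A}.

\textbf{SGD output}.
In the three examples, $\bar\kappa^2/\mu^2$ is $O(1)$, $O(d^2)$ and at most $ed^2$, respectively.
The three bounds follow from \eqref{eq:sgdrate} with $N=n$.

\textbf{GD output in (a)}.
The formula for $\cE_m$ follows from $Tz_j=\nu_jz_j/\sqrt d$.
It is positive for $m<L$, because a nonzero polynomial of degree at most $m$ has at most $m$ roots.
We have $q=d^{a-1/2+o(1)}$, so
\[
\sqrt n\,q^m=d^{((2m+1)a-m)/2+o(1)}\to0 .
\]
Hence $\theta\to0$, and Theorem \ref{thm:filter} gives the lower bound.

For the upper bound, write the projection of $h$ onto $\cK_m$ as $\sum_ra_r(T/\tau)^rh$.
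The relevant eigenvalues of $T/\tau$ are $\nu_j/\log d$, so we can take $\|\bm a\|_\infty=O(\log^md)$.
Apply Theorem \ref{thm:sharp} with a constant $\bar\delta$.
Its error bound is $d^{(m-1)-(2m-1)a+o(1)}$, which tends to zero.

\textbf{GD output in (b)}.
Here $q=d^{a-(p-1)/2+o(1)}$, so $\sqrt n\,q\to0$.
Theorem \ref{thm:filter} with $m=1$, together with $\cE_1\to1/2$, proves the claim.

\textbf{Full-batch output in (c)}.
Apply Theorem \ref{thm:batch} with the value of $\tau$ in \eqref{eq:rbf}.
We have $n^{5/2}\sqrt\tau\le e^{-\sqrt d/12+O(d^{1/3})}$.
So for large $d$ the conclusion of that theorem fails with probability at most $e^{-\sqrt d/13}$, and it implies $\sqrt n\|W-I\|_2\le1/6$.

Fix a method $\cM$ and put $\bm c=Z'\cM(\Lambda',\bm y')$.
Define the sign vectors $\bm s_j=(u_i^{(j)})_{i\le n}$ and $\bm s_{23}=(u_i^{(2)}u_i^{(3)})_{i\le n}$.
Condition on $(\Lambda',\bm y',\bm h)$, which determines $\bm c$.
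The $i$th entry of $\bm s_{23}-\bm s_1$ vanishes if $h(u_i)\ne0$.
The remaining entries are independent and uniform on $\{\pm2\}$.
By Hoeffding's inequality, with probability at least $1-2e^{-d/8}$,
\begin{equation}\label{eq:c1}
|\bm c^T(\bm s_{23}-\bm s_1)|\le\sqrt d\,\|\bm c\|_2 .
\end{equation}
Under the same conditioning, $\bm s_4,\dots,\bm s_d$ are independent and uniform.
Since $\E(\bm c^T\bm s_j)^4\le3\|\bm c\|_2^4$, the Paley--Zygmund inequality gives $\PP(|\bm c^T\bm s_j|\ge\|\bm c\|_2/2)\ge3/16$.
By Hoeffding's inequality again, with probability at least $1-e^{-d/200}$,
\begin{equation}\label{eq:c2}
|\bm c^T\bm s_j|\ge\|\bm c\|_2/2\quad\text{for at least $d/8$ indices }j\ge4 .
\end{equation}
A union bound shows that, with probability at least $1-e^{-\sqrt d/14}$, the conclusion of Theorem \ref{thm:batch} holds and every method in the family satisfies \eqref{eq:c1} and \eqref{eq:c2}.
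We work on this event.

The output of $\cM$ is $\phi=\Phi\bm a$ with $\bm a=W\bm c$, and $|(\bm a-\bm c)^T\bm s|\le\|\bm c\|_2/6$ for every sign vector $\bm s$.
The coefficients of $\phi$ along $u^{(j)}$ and $u^{(2)}u^{(3)}$ are
\[
\hat\phi_j=\mu_1\bm a^T\bm s_j,\qquad\hat\phi_{23}=\vartheta\mu_1\bm a^T\bm s_{23}.
\]
We may assume $\Risk(\phi)\le1/4$. Then $|\hat\phi_1|\le1$.
By \eqref{eq:c2}, we have $\frac d8\mu_1^2\|\bm c\|_2^2/9\le\Risk(\phi)\le1/4$, so $\mu_1\|\bm c\|_2\le\sqrt{18/d}$.
By \eqref{eq:c1},
\[
|\hat\phi_{23}|\le\vartheta|\hat\phi_1|+\vartheta\mu_1\big(\sqrt d+\tfrac13\big)\|\bm c\|_2\le\frac{1+2\sqrt{18}}{\sqrt d}\le\frac{10}{\sqrt d}.
\]
The corresponding coefficient of $h$ is $1/2$. Therefore
\[
\Risk(\phi)\ge\Big(\frac12-\frac{10}{\sqrt d}\Big)^2\ge\frac14-\frac{10}{\sqrt d}.\qquad\qed
\]

\end{document}
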